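# How Much Bracketing Can Sample Splitting Replace Under Strong Mixing?

Claude

*Autonomous unpublished manuscript*

## Summary

Stochastic equicontinuity lets one replace an estimated function by its limit inside an empirical process. For independent or absolutely regular data, sample splitting does the same job without restricting the size of the function class. This paper shows that under strong mixing a form of bracketing remains necessary.

We treat uniformly bounded classes and regularly decreasing mixing rates of order at most $d^{-a}$, with $a>1$. Suppose the function is refitted for each observation from data at least $g_n$ steps old, where $g_n\le n^q$ and $q<1$. For every class we give a necessary and sufficient condition for the process to be bounded in probability for all arrays and all fits. It requires brackets that lie in a Hilbert ball of controlled radius. For a single split at mixing rate $d^{-a}$, the replacement is always valid over the Hölder ball of order $s\le1$ on $[0,1]^k$ if and only if $s>k/(4a+2)$. The counterexamples use worst-case fits, computed from auxiliary variables in the mixing array.

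*Key words:* Strong mixing; Bracketing; Sample splitting; Stochastic equicontinuity; Grothendieck's inequality.

## 1 Introduction

Andrews & Pollard (1994) proved stochastic equicontinuity for the empirical process $\nu_n$ of a strong mixing triangular array, under a balance between mixing rates and bracketing numbers. They stressed one consequence: if $f_n$ and $h_n$ are random members of the class whose distance tends to zero, then $\nu_nf_n-\nu_nh_n\to0$ in probability. Limit theorems for semiparametric estimators depend on this substitution.

It is now common to obtain the substitution by estimating $f_n$ from one part of the data and evaluating it on another (Schick 1986; Chernozhukov et al. 2018). For independent data no entropy condition is then needed. Under absolute regularity one leaves a gap between the parts and applies Berbee's (1979) coupling; see Semenova et al. (2023). Can the bracketing condition of Andrews & Pollard be removed in the same way?

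It cannot, although it can be greatly weakened. What matters is the radius of a Hilbert ball that contains the brackets. When the function is refitted at each time from lagged data, this radius gives both an upper and a lower bound, for every bounded class (Theorem 2.2). For half-spaces in $\mathbb R^k$, $k\geq2$, and mixing rate $d^{-a}$, the critical lag is $n^{(k+1)/(4a)}$. For a single split, the radius gives a sufficient condition that is exactly sharp on Hölder balls (Theorem 2.3 and Corollary 2.4).

Section 2 states the results and Section 3 proves the two theorems. Section 4 proves the corollaries and exhibits a split-sample estimator that fails to be root-$n$ consistent. Section 5 treats geometric mixing and discusses earlier work.

## 2 Definitions and Statement of Results

Row $n$ of an array consists of pairs $(\xi_{ni},\eta_{ni})$, for integers $i\le n$. The variable $\xi_{ni}$ takes values in a measurable space $S$ and has law $P_{ni}$. The variable $\eta_{ni}$ stands for anything else recorded at time $i$. Times $i\le0$ serve only for training.

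Let $\mathcal A_n(m)$ and $\mathcal B_n(m)$ be generated by the pairs with $i\le m$ and $i\ge m$, respectively. The array has *rate* $\alpha$ if
$$|\mathbb P(E\cap B)-\mathbb PE\,\mathbb PB|\le\alpha(d)\qquad\text{for all }E\in\mathcal A_n(m),\ B\in\mathcal B_n(m+d),$$
for all $m$, $n$ and $d\ge1$. We take $\alpha$ nonincreasing with values in $(0,1)$, and assume that for some $a>1$ and $C_0\ge1$,
$$\alpha(d)\le C_0(j/d)^a\alpha(j)\qquad\text{for }1\le j\le d.\tag{2.1}$$
The rates $cd^{-a}$ and $\theta^d$ both qualify.

Throughout, $\mathcal F$ is a class of measurable functions from $S$ to $[-1,1]$, containing two members whose difference is not constant. To avoid questions of measurability, random members of $\mathcal F$ take countably many values.

A *fit with lag* $g\ge1$ is a sequence $\hat f=(\hat f_{n1},\dots,\hat f_{nn})$ of random members of $\mathcal F$, with $\hat f_{ni}$ measurable with respect to $\mathcal A_n(i-g)$. Rolling and expanding windows give such fits. A *single fit with gap* $g\ge0$ uses one $\mathcal A_n(-g)$-measurable function for every $i$. Put
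$$\nu_n\hat f=n^{-1/2}\sum_{i=1}^n\big(\hat f_{ni}(\xi_{ni})-P_{ni}\hat f_{ni}\big),\qquad \rho(\hat f-\hat h)^2=\frac1n\sum_{i=1}^n\mathbb E\,P_{ni}(\hat f_{ni}-\hat h_{ni})^2 .$$
Here $P_{ni}$ integrates over the argument, with the fitted function held fixed. We say that *substitution is valid* for a type of fit if, for every array with rate $\alpha$ and all fits of that type,
$$\rho(\hat f-\hat h)\to0\quad\text{implies}\quad\nu_n\hat f-\nu_n\hat h\to0\text{ in probability}.\tag{2.2}$$

For a finite matrix $U=(U_f(x))$, let $\|U\|_{\rm H}$ be the smallest $R$ for which
$$U_f(x)=\langle u_f,\phi(x)\rangle,\qquad|u_f|\le R,\quad|\phi(x)|\le1,$$
with vectors in some Euclidean space. This is the usual norm of factorization through Hilbert space.

**Definition 2.1.** The *bracketing radius* $R(\epsilon)$ is the smallest $R\le\infty$ with the following property. For each finite $\mathcal G\subset\mathcal F$ and each finitely supported probability $P$, there are matrices $L,U$ on $\mathcal G\times\operatorname{supp}P$ such that
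$$L_f\le f\le U_f\ \text{ and }\ P(U_f-L_f)\le\epsilon\ \text{ for all }f\in\mathcal G,\qquad\|L\|_{\rm H},\|U\|_{\rm H}\le R.$$
Define
$$\Lambda(t)=\inf_{\epsilon>0}\big(\epsilon+tR(\epsilon)\big).$$

If $N$ ordinary brackets of $L^1(P)$ width $\epsilon$ suffice for each $P$, then $R(\epsilon)\le\sqrt N$. To see this, truncate the endpoints to $[-1,1]$ and use them, divided by $\sqrt N$, as the coordinates of $\phi$. The radius can be much smaller: for Hölder balls it grows polynomially while $N$ grows exponentially.

**Theorem 2.2.** *Let $\alpha$ satisfy (2.1), let $g_n\ge1$ be integers, and put $\lambda_n=\sqrt n\,\Lambda(\alpha(g_n))$.*

(i) *Suppose $g_n\le n^q$ for some $0<q<1$. If $\lambda_n$ is bounded, then $\mathbb E|\nu_n\hat f|$ is bounded uniformly over $n$, arrays with rate $\alpha$, and fits with lag $g_n$. If $\lambda_n\to0$, substitution is valid for these fits.*

(ii) *Suppose $\lambda_n$ is unbounded, and let $f_0\in\mathcal F$. There is a strictly stationary sequence $(\xi_i,\eta_i)$ with rate $\alpha$, whose $\xi_i$ are independent, and there are fits with lag $g_n$, such that $\rho(\hat f-f_0)\to0$ but $|\nu_n\hat f-\nu_nf_0|\to\infty$ in probability along a subsequence.*

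Thus, for $g_n\le n^q$, we have $\nu_n\hat f=O_p(1)$ for all arrays and fits if and only if $\lambda_n$ is bounded. Part (ii) places no restriction on the lag. If $R(\epsilon)=\infty$ for some $\epsilon$, then no lag and no positive mixing rate make substitution valid.

A single fit tolerates a larger radius.

**Theorem 2.3.** *Let $\alpha(d)=cd^{-a}$ with $a>1$. Suppose $R(\epsilon)\le C\epsilon^{-r}$ for $0<\epsilon\le1$, with $r<2a$. Then substitution is valid for single fits, even with no gap.*

For $0<s\le1$, let $\mathcal H_s$ consist of the functions on $[0,1]^k$ with $|f|\le1$ and $|f(x)-f(y)|\le|x-y|_\infty^s$.

**Corollary 2.4.** *Let $\mathcal F=\mathcal H_s$ and $\alpha(d)=cd^{-a}$ with $a>1$. If $s>k/(4a+2)$, substitution is valid for single fits with no gap. If $s\le k/(4a+2)$, it fails for single fits with gap $n$, in an array with uniform marginals $P_{ni}$.*

**Corollary 2.5.** *For indicators of half-spaces in $\mathbb R^k$, with $k\ge2$,*
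$$\Lambda(t)\asymp t^{2/(k+1)}\qquad(0<t<1).$$
*Hence, if $\alpha(d)=cd^{-a}$ with $a>1$, and $g_n=\lfloor n^q\rfloor$ with $0<q<1$, substitution for fits with lag $g_n$ is valid when $q>(k+1)/(4a)$ and fails when $q<(k+1)/(4a)$.*

## 3 Proofs of Theorems 2.2 and 2.3

We drop the row subscript. Constants $C$ may change from line to line.

Suppose two $\sigma$-fields have strong mixing coefficient at most $t$. Real variables bounded by 1, one measurable with respect to each field, then have covariance at most $4t$. Grothendieck's inequality says that the maximum of a real bilinear form over scalars in $[-1,1]$ grows by a factor less than 2 when products of scalars are replaced by inner products of vectors in the unit ball (Pisier 2012). So finite-valued vectors $V_1,V_2$, one measurable with respect to each field, satisfy
$$|\mathbb E\langle V_1,V_2\rangle-\langle\mathbb EV_1,\mathbb EV_2\rangle|\le8t\,\sup|V_1|\,\sup|V_2|.\tag{3.1}$$

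The next lemma, proved in the Appendix, shows that (3.1) combined with bracketing gives the right order of bias for every class. The *maximal correlation* of a pair is the supremum of the correlations between square integrable functions of its two members.

**Lemma 3.1.** *Let $X$ have law $P$. Let the event $E$ and the random members $F,H$ of $\mathcal F$ be measurable with respect to a $\sigma$-field whose strong mixing coefficient with $\sigma(X)$ is at most $t$.*

(i) *For every $\epsilon>0$, $\ |\mathbb E1_E(F(X)-PF)|\le\epsilon\,\mathbb PE+8tR(\epsilon)$.*

(ii) *If $R(\epsilon)<\infty$ for all $\epsilon>0$, then $\mathbb E|F(X)-H(X)|\le\mathbb EP|F-H|+\omega(t)$. Here $\omega$ is bounded, depends only on $\mathcal F$, and tends to zero with $t$.*

(iii) *Let $D(t)$ be the supremum of $|\mathbb E(F(X)-PF)|$ over all finite-valued pairs $(F,X)$, with arbitrary marginals, whose maximal correlation is at most $t$. Then $\Lambda(t)\le C_{\mathcal F}D(t)$ for $0<t<1$.*

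Maximal correlation appears in (iii) because it does not grow when independent pairs are combined. That lets us turn one biased pair into a mixing sequence.

For the upper bounds we use a dyadic argument in the manner of Peligrad & Utev (2005).

**Lemma 3.2.** *Let $Z_i$ be $\mathcal A(i)$-measurable and put $\tau^2=n^{-1}\sum_{i=1}^n\mathbb EZ_i^2$. Suppose that, for some $\delta>0$,*
$$\big\|\mathbb E\big(Z_{m+1}+\dots+Z_{m+\ell}\mid\mathcal A(m)\big)\big\|_2\le K\ell^{1/2-\delta}\qquad(0\le m<m+\ell\le n).\tag{3.2}$$
*Then $n^{-1/2}\|\sum_{i=1}^nZ_i\|_2\le2^{j/2}\tau+C_\delta K2^{-j\delta}$ for every integer $j\ge0$.*

*Proof.* Cut $\{1,\dots,n\}$ into consecutive intervals $I$ of length $2^j$, the last possibly shorter. Let $S_I$ be the sum over $I$, and put $s_j^2=n^{-1}\sum_I\mathbb ES_I^2$. Cauchy–Schwarz gives $s_j\le2^{j/2}\tau$.

Passing to level $j+1$ merges at most $n2^{-j}$ pairs $I<I'$. For each pair, $|\mathbb ES_IS_{I'}|\le\|S_I\|_2K2^{j(1/2-\delta)}$. Another use of Cauchy–Schwarz gives $s_{j+1}^2\le s_j^2+2K2^{-j\delta}s_j$, so $s_{j+1}\le s_j+K2^{-j\delta}$. Sum these increments until only one interval remains. $\square$

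**Proof of Theorem 2.2(i).** Fix $b$ with $1/2<b<\min(1,a/2,1/(2q))$. For $j\ge1$, the sample size $n'=\lfloor j^{1/q}\rfloor$ has $g_{n'}\le j$. Boundedness of $\lambda_{n'}$ therefore gives
$$\Lambda(\alpha(j))\le Cj^{-b}.\tag{3.3}$$
In particular $R$ is finite everywhere. Also $\alpha(g_n)\to0$, since $\Lambda(t)\ge t\sup_{f,x}|f(x)|$.

Write $g=g_n$. For $1\le d\le g$ put
$$W_{i,d}=\mathbb E\big(\hat f_i(\xi_i)-P_i\hat f_i\mid\mathcal A(i-d)\big).$$
Suppose $y>0$ and $u=\mathbb P\{W_{i,d}>y\}>0$. Lemma 3.1(i), applied to this event, gives $y\le8\Lambda(\alpha(d)/u)$.

Let $j=\lfloor d(u/C_0)^{1/a}\rfloor$. If $j\ge1$, then $\alpha(d)/u\le\alpha(j)$ by (2.1), and (3.3) yields
$$y\le Cd^{-b}u^{-b/a}.$$
If $j=0$, the same bound follows from $y\le2$. The lower tail is treated in the same way. Since $a/b>2$, integrating the tails gives
$$\|W_{i,d}\|_2\le Cd^{-b}.\tag{3.4}$$

Define $Z_i(\hat f)=\hat f_i(\xi_i)-\mathbb E(\hat f_i(\xi_i)\mid\mathcal A(i-g))$, so that
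$$\nu_n\hat f=n^{-1/2}\sum_iZ_i(\hat f)+n^{-1/2}\sum_iW_{i,g}.\tag{3.5}$$
Apply Lemma 3.1(i) to $\{W_{i,g}>0\}$ and to its complement. The last term of (3.5) then has $L^1$ norm at most $16\lambda_n$.

The conditional expectation of $Z_i(\hat f)$ given $\mathcal A(i-d)$ equals $W_{i,d}-W_{i,g}$ for $d\le g$, and vanishes for $d>g$. By (3.4), condition (3.2) holds with $\delta=b-1/2$. Lemma 3.2, with $j=0$, proves the first assertion.

For the second, apply Lemma 3.2 to $Z_i(\hat f)-Z_i(\hat h)$. By Lemma 3.1(ii),
$$\tau^2\le\frac2n\sum_i\mathbb E|\hat f_i(\xi_i)-\hat h_i(\xi_i)|\le2\rho(\hat f-\hat h)+2\omega(\alpha(g_n))\to0.$$
Let $n\to\infty$ and then $j\to\infty$. With (3.5) and $\lambda_n\to0$, this gives $\mathbb E|\nu_n\hat f-\nu_n\hat h|\to0$. $\square$

**Proof of Theorem 2.2(ii).** Choose $n_1<n_2<\cdots$ with $\lambda_{n_j}\ge8^j$, and write $g(j)=g_{n_j}$. Lemma 3.1(iii) provides pairs $(F^j,X^j)$ with maximal correlation at most $\alpha(g(j))$. Their biases $e_j=\mathbb E(F^j(X^j)-P^jF^j)$, where $P^j$ is the law of $X^j$, satisfy $\sqrt{n_j}\,|e_j|\ge c8^j$ for some $c>0$.

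Take copies $(F_i^j,X_i^j)$, independent over $i\in\mathbb Z$ and $j\ge1$. Take further independent variables $K_i$ with $\mathbb P\{K_i=j\}=2^{-j}$. Define
$$\xi_i=X_i^{K_i},\qquad\eta_i=\big(F^j_{i+g(j)}\big)_{j\ge1}.$$
This sequence is strictly stationary, and the $\xi_i$ are independent.

The theorem of Csáki and Fischer states that, for independent pairs, the maximal correlation between all the first members and all the second members is the supremum of the individual maximal correlations (Bradley 2005, Theorem 5.1). A pair $(F_i^j,X_i^j)$ contributes to both $\mathcal A(m)$ and $\mathcal B(m+d)$ only if $g(j)\ge d$. Its maximal correlation is then at most $\alpha(d)$. The sequence therefore has rate $\alpha$.

For $n=n_j$, set $\hat f_i=F_i^j$ when $i\le\lceil2^{-j}n\rceil$. In all other cases set $\hat f_i=f_0$. These fits have lag $g_n$, and $\rho(\hat f-f_0)\to0$.

For $n=n_j$, the variable $\sqrt n(\nu_n\hat f-\nu_nf_0)$ is a sum of $\lceil2^{-j}n\rceil$ independent terms, each bounded by 4 and with mean $2^{-j}e_j$. So $\nu_n\hat f-\nu_nf_0$ has variance at most 16 and mean at least $c2^j$ in absolute value. $\square$

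**Proof of Theorem 2.3.** Because the function does not change with $i$, we can apply (3.1) to a whole block of observations. The centred vector sum over a block of length $\ell$ typically has length $\sqrt\ell$. We deal with its larger values by removing them in stages.

Increasing $r$ if necessary, assume $1<r<2a$, and put $\kappa=1/(1+r)<1/2$. Let $F$ be a single fit. Fix $m\ge0$ and an interval $J$ that starts at $m+d$ and has length $\ell\le d$. Put
$$t=\alpha(d),\qquad T=\sum_{i\in J}\big(F(\xi_i)-P_iF\big).$$
We claim that every $E\in\mathcal A(m)$ of probability $u>0$ satisfies
$$|\mathbb E1_ET|\le C\ell u^{1-\kappa}(t/\sqrt\ell)^\kappa+6\ell t.\tag{3.6}$$
By the approximation at the start of the Appendix, we may suppose that $F$ and the $\xi_i$, $i\in J$, are finite-valued.

*Proof of inequality (3.6).* Let $\mathbb E'$ denote expectation when $(1_E,F)$ and $(\xi_i)_{i\in J}$ are made independent, keeping their laws. For events $B$ determined by the latter, define
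$$\Gamma(B)=\mathbb E1_E1_BT-\mathbb E'1_E1_BT.$$
This set function is additive, and its value on the whole space is $\mathbb E1_ET$. If $\mathbb PB\le v$, then
$$|\Gamma(B)|\le2\ell(2uv+t).\tag{3.7}$$

Suppose also that $uv\ge t$, and put $x=t/(uv^{3/2}\sqrt\ell)$. We find $B'\subset B$ with
$$\mathbb P(B\setminus B')\le v/2,\qquad\Gamma(B')\le C\ell uv\,x^\kappa.\tag{3.8}$$
If $x\ge1$ or $\mathbb PB=0$, take $B'=B$.

Otherwise take brackets of width $\epsilon=x^\kappa$ for the probability
$$\frac1{2\ell}\sum_{i\in J}\big(P_i+\mathbb P\{\xi_i\in\cdot\mid B\}\big).$$
Write $U_f=\langle u_f,\phi\rangle$ and $V=\sum_J(\phi(\xi_i)-P_i\phi)$. By (3.1) and the summability of $\alpha$, we have $\mathbb E|V|^2\le C_1\ell$. The event $B'=B\cap\{|V|^2\le2C_1\ell/v\}$ therefore meets the first requirement of (3.8).

For the second, decompose
$$T=\langle u_F,V\rangle-G+\bar G,\qquad G=\sum_J(U_F-F)(\xi_i),\quad\bar G=\sum_JP_i(U_F-F).$$
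By (3.1), the inner product contributes at most $8tR(\epsilon)(2C_1\ell/v)^{1/2}$ to $\Gamma(B')$. Since $G\ge0$, the term $-G$ contributes at most $\mathbb E'1_E1_BG\le2\ell\epsilon uv$. Since $0\le\bar G\le2\ell\epsilon$, the last term contributes at most $2\ell\epsilon(uv+t)$. The total is at most $C\ell uv(\epsilon+xR(\epsilon))\le C\ell uv\,x^\kappa$, which proves (3.8).

Start from the whole space, and remove sets $B'$ with $v=1,1/2,1/4,\dots$ until $uv<t$. By (3.7), the remainder contributes at most $6\ell t$. The bounds (3.8) form a convergent geometric series because $3\kappa/2<1$. This gives the upper bound in (3.6). The lower brackets give the other side.

*Completion of the proof.* Let $W=\mathbb E(T\mid\mathcal A(m))$. Taking $E=\{\pm W>y\}$ in (3.6) gives
$$\mathbb P\{|W|>y\}\le\big(C\ell(t/\sqrt\ell)^\kappa/y\big)^{1/\kappa}+C\ell t/y.$$
Since $|W|\le2\ell$ and $1/\kappa>2$, integration yields
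$$\|W\|_2\le C\ell\big((t/\sqrt\ell)^\kappa+\sqrt t\big)\le C\big(d^{1-(a+1/2)\kappa}+d^{1-a/2}\big).$$
The conditions $r<2a$ and $a>1$ make this at most $Cd^{1/2-\delta}$ for some $0<\delta<1/2$. Summing over $d=1,2,4,\dots$ gives (3.2) for the variables $F(\xi_i)-P_iF$.

Apply Lemma 3.2 to the differences of these variables for two single fits $\hat f,\hat h$. By Lemma 3.1(ii),
$$\tau^2\le C\rho(\hat f-\hat h)+Cn^{-1}\sum_{i=1}^n\omega(\alpha(i))\to0.$$
Hence $\|\nu_n\hat f-\nu_n\hat h\|_2\to0$. $\square$

## 4 Applications

**Proof of Corollary 2.4.** For the positive assertion we may suppose $s<k/2$, since decreasing $s$ enlarges the class. Let $f_j(x)$ be the value of $f$ at the centre of the dyadic cube of side $2^{-j}$ containing $x$. Then $|f-f_j|\le2^{-js}$ and $|f_j-f_{j-1}|\le2^{-js}$.

Using the indicators of the $2^{jk}$ cubes as the coordinates of $\phi$, we see that the matrix $(f_j(x)-f_{j-1}(x))$ has norm at most $2^{j(k/2-s)}$. The brackets $f_J\pm2^{-Js}$ thus have norm at most $C2^{J(k/2-s)}$. Hence $R(\epsilon)\le C\epsilon^{-r}$ with $r=k/(2s)-1$. Theorem 2.3 applies when $s>k/(4a+2)$.

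For the counterexample, let $L$ be the smallest even integer with $M:=L^k/2\ge n\alpha(2n)^{-2}$. Then $L\asymp n^{(2a+1)/k}$. Cut $[0,1]^k$ into cubes of side $1/L$, and arrange them in pairs $Q_j^+,Q_j^-$ for $j\le M$.

Let $\sigma=(\sigma_1,\dots,\sigma_M)$ be independent fair signs, recorded as $\eta_{-n}$. For $1\le i\le n$, independently choose $J_i$ uniform on $\{1,\dots,M\}$, and then $\xi_i$ uniform on $Q_{J_i}^{\sigma_{J_i}}$. Let the earlier $\xi_i$ be independent and uniform, and the other $\eta_i$ constant. Every $P_i$ is uniform.

The observations reveal $\sigma$ only on the set $I=\{J_1,\dots,J_n\}$, which is independent of $\sigma$. Expand a centred function as $w(\sigma)=\sum_{T\ne\emptyset}w_T\prod_{j\in T}\sigma_j$. Then
$$\big\|\mathbb E(w(\sigma)\mid\xi_1,\dots,\xi_n)\big\|_2^2=\sum_{T\ne\emptyset}w_T^2\,\mathbb P\{T\subset I\}\le\frac nM\|w\|_2^2.$$

For $m\ge-n$, events $E\in\mathcal A(m)$ and $B\in\mathcal B(m+d)$ are conditionally independent given $\sigma$. Consequently
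$$|\operatorname{cov}(1_E,1_B)|=|\operatorname{cov}(\mathbb P(E\mid\sigma),1_B)|\le\sqrt{n/M}\le\alpha(2n).$$
The covariance vanishes when $m<-n$ or $d>2n$. So the array has rate $\alpha$.

Put $\psi_Q(x)=\frac12\operatorname{dist}_\infty(x,\mathbb R^k\setminus Q)^s$ and
$$\hat f=\sum_j\sigma_j\big(\psi_{Q_j^+}-\psi_{Q_j^-}\big).$$
This is a single fit in $\mathcal H_s$ with gap $n$. It has integral zero and $\sup|\hat f|\le L^{-s}$. The variables $L^s\hat f(\xi_i)$ are independent and positive, with a law that does not depend on $n$. For some $c'>0$, therefore,
$$\nu_n\hat f=(c'+o_p(1))\sqrt n\,L^{-s},\qquad L^{-s}\asymp n^{-(2a+1)s/k}.\tag{4.1}$$
When $s\le k/(4a+2)$, this contradicts (2.2) with $\hat h=0$. $\square$

**Proof of Corollary 2.5.** For the upper bound it suffices, by Lemma 3.1(iii), to bound $D(t)$. We use Chazelle's (1993) hierarchical cuttings. There are constants $p>1$ and $C$, depending only on $k$, with the following property. Any $N\ge p^J$ hyperplanes in general position admit nested subdivisions $\Xi_0=\{\mathbb R^k\},\Xi_1,\dots,\Xi_J$ into possibly unbounded simplices such that:

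- each cell has at most $C$ children;
- $\Xi_j$ has at most $Cp^{jk}$ cells;
- the interior of each cell of $\Xi_j$ is crossed by at most $Np^{-j}$ hyperplanes.

Let $(F,X)$ be finite-valued with maximal correlation at most $t$. For a large $N'$, replace each value $f$ of $F$ by an independent uniform choice among $\lceil N'\mathbb P\{F=f\}\rceil$ perturbed copies. Take the copies in general position, dividing the support of $X$ strictly and in the same way as $f$. This keeps the bias and does not increase the maximal correlation. Each cell of $\Xi_j$ is now crossed by the boundary of $F$ with probability at most $2p^{-j}$. A small move of the support points takes them off all cell boundaries.

Let $F_j$ be the indicator of the union of those cells of $\Xi_j$ whose interiors meet the half-space. Then $F_0=1$, $F\le F_J$ and $\mathbb EP(F_J-F)\le2p^{-J}$. The difference $F_{j-1}-F_j$ indicates a set of children of crossed cells, and their expected number is at most $Cp^{j(k-1)}$. Apply the correlation bound cell by cell, and then Cauchy–Schwarz, to get
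$$\mathbb E(F(X)-PF)\le2p^{-J}+Ct\sum_{j\le J}p^{j(k-1)/2}.$$
Choose $p^{-J}\asymp t^{2/(k+1)}$. Complements give the bound for the opposite sign.

For the lower bound, let $F$ indicate $\{(v,y):y>\langle u,v\rangle+b\}$, with $(u,b)\in[0,1]^k$. Let $X=(v,y)$ range over $[0,1]^{k-1}\times[-1,k+1]$, and put $z=y-\langle u,v\rangle-b$.

Choose a real Schwartz function $w$ with $|w|\le1$, $\int_0^\infty w>0$, and Fourier transform supported in $1\le|\lambda|\le2$. For example, take $w=-w_0'$, where $w_0$ has a small, smooth, even, nonnegative and nonzero transform supported there. Give $(u,b,v,y)$ a density proportional to $1+w(z/\epsilon)$.

We have $w(z/\epsilon)=\frac\epsilon{2\pi}\int\hat w(\epsilon\lambda)e^{i\lambda z}d\lambda$, and the kernel $e^{-i\lambda\langle u,v\rangle}$ has operator norm $(2\pi/|\lambda|)^{(k-1)/2}$ on $L^2(\mathbb R^{k-1})$. Cauchy–Schwarz in $\lambda$, followed by Plancherel's theorem in $b$ and $y$, gives
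$$\Big|\int_E\int_Bw(z/\epsilon)\Big|\le C\epsilon^{(k+1)/2}$$
for all measurable subsets $E$ and $B$ of the two boxes. So the mixing coefficient of the pair is $O(\epsilon^{(k+1)/2})$, and its marginals are within $o(\epsilon)$ of uniform in total variation.

Under the uniform law, $z$ has density $1/(k+2)$ on $[-1,1]$. Thus
$$\mathbb E(F(X)-PF)=\frac\epsilon{k+2}\int_0^\infty w+o(\epsilon).$$
Round $(u,b)$ to a fine grid and apply Lemma 3.1(i) to obtain $\Lambda(C\epsilon^{(k+1)/2})\ge\epsilon/C$ for small $\epsilon$. The assertions about lags follow from Theorem 2.2. $\square$

**An estimator that fails.** Consider estimating the mean $\mu$ of responses $Y_i$, with covariates $\xi_i$ of known law $P$, by the adjusted average
$$\hat\mu_n=\frac1n\sum_{i=1}^n\big(Y_i-\hat f(\xi_i)+P\hat f\big).$$
For every nonrandom adjustment the summand has mean $\mu$, so the estimating equation is exactly orthogonal to the nuisance function. For independent data, any bounded split-sample $\hat f$ that is consistent in $L^2(P)$ gives the same limit law as its target.

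Fix $a>1$ and $0<\gamma<1/2$. Use the array behind (4.1), with $k=1$ and $s=\gamma/(2a+1)$, and append independent $N(\mu,1)$ responses. The fit converges uniformly to the correct adjustment, zero, at rate $n^{-\gamma}$. It is computed $n$ steps before the evaluation sample begins. Yet (4.1) shows that $\hat\mu_n-\mu$ has exact order $n^{-\gamma}$. Under polynomial strong mixing alone, therefore, no nuisance rate $n^{-\gamma}$ with $\gamma<1/2$ guarantees root-$n$ consistency.

## 5 Overview and Extensions

Andrews & Pollard (1994, Section 5) discussed how geometric mixing might permit exponentially large bracketing numbers. Their number $N(x)$ counts the pairs $(f_j,b_j)$, with $f_j\in\mathcal F$ and $\sup_{n,i}P_{ni}b_j^2\le x^2$, needed so that each $f$ satisfies $|f-f_j|\le b_j$ for some $j$. Improving on Ben Hariz (2005), Dedecker, Kroll, Merlevède & Wendler (2026, Corollary 1) proved the functional central limit theorem for stationary geometrically mixing sequences when
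$$\int_0^1(1+\log^2x)\sqrt{\log N(x)}\,dx<\infty.$$
On this scale, a gap as long as the sample gains only logarithmic factors.

**Proposition 5.1.** *Let $\alpha(d)=\theta^d$ with $0<\theta<1$. For an array with this rate, (2.2) holds for single fits with gap $n$ if $\log N(x)=o(x^{-2})$. It can fail when $\log N(x)=O(x^{-2})$.*

*Proof.* Choose $x_n=o(n^{-1/2})$ with $\log N(x_n)=o(n)$. We may take $b_j\le2$. If $J$ indexes the bracket of $\hat f$, then
$$|\nu_n\hat f-\nu_nf_J|\le|\nu_nb_J|+2\sqrt n\,x_n,$$
and likewise for the index $J'$ of $\hat h$. The joint law of $(J,J')$ and $(\xi_1,\dots,\xi_n)$ is within $N(x_n)^2\theta^n\to0$ of the product law in total variation.

Under the product law, condition on the indices. For nonrandom $h$ with $|h|\le2$,
$$\operatorname{var}(\nu_nh)\le\rho(h)^2+2\sum_{d\ge1}\min\big(\rho(h)^2,16\theta^d\big),$$
which tends to zero with $\rho(h)$. Apply this to $b_J$, $b_{J'}$ and $f_J-f_{J'}$ to get (2.2).

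For the counterexample, let $r_j$ be the Rademacher functions on $[0,1]$, and put
$$\mathcal F=\{0\}\cup\{\pm r_j/\sqrt{\log j}:j\ge3\}.$$
Then $N(x)\le1+2\exp(x^{-2})$. Put $M=\lceil(2/\theta^4)^n\rceil$. At time $-n$, record a fair sign $\sigma$ and an independent $J$, uniform on $\{3,\dots,M+2\}$. Given these, let $\xi_1,\dots,\xi_n$ be independent with density $1+\sigma r_J$. Earlier observations are independent and uniform. All marginals are then uniform.

For fixed $\sigma$, the $M$ functions $\prod_i(1+\sigma r_j(x_i))-1$ are orthogonal, with squared norms less than $2^n$. Bessel's inequality gives $\operatorname{var}\mathbb P(B\mid J,\sigma)\le2^n/M\le\theta^{4n}$ for every event $B$ determined by the $\xi_i$. Conditional independence shows, as in Section 4, that the array has rate $\theta^d$.

The fit $\hat f=\sigma r_J/\sqrt{\log J}$ has $\rho(\hat f)\to0$. But $\nu_n\hat f=\sqrt{n/\log J}$ stays bounded away from zero. $\square$

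A small Vapnik–Červonenkis dimension does not protect lagged fits either. A uniformly chosen incident line and point in a projective plane of prime order $p$ have maximal correlation $\sqrt p/(p+1)$, and their bias tends to 1 as $p\to\infty$. The lines in the disjoint union of these planes form a class of dimension two, for which Lemma 3.1(i) gives $\Lambda\ge1/8$. Theorem 2.2(ii) then applies at every lag.

Several ingredients come from earlier work. Dehling (1983) showed that strong mixing does not in general permit approximation by independent variables in infinite dimensions. Bradley (1983) gave a coupling whose error grows with the number of values taken, which is the idea behind the first half of Proposition 5.1. The Hilbert space covariance inequality goes back to Dehling & Philipp (1982), and Rio (2017, Chapter 8) obtained functional limit theorems for ellipsoids under strong mixing.

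Lemma 3.1(iii) combines the duality between factorization norms and discrepancy (Linial & Shraibman 2009) with a duality for one-sided approximation of the kind used by Bazzi (2009). Hatami, Hosseini & Lovett (2020) used Fourier analysis to show that half-planes can have small discrepancy. To our knowledge, the class-by-class criterion for lagged fits and the thresholds in Corollaries 2.4 and 2.5 are new.

Three limitations should be noted. Theorem 2.2 decides boundedness completely for $g_n\le n^q$, but leaves substitution undecided when $\lambda_n$ is bounded and does not tend to zero. Theorem 2.3 has the best possible exponent, but we do not claim that its condition is necessary for each class. Finally, the lower bounds concern guarantees based only on the class, the mixing rate and the accuracy of the fit. A particular algorithm may do better.

## Appendix: Proof of Lemma 3.1

We first reduce to finite-valued variables. By bounded convergence, random members of $\mathcal F$ may be restricted to a finite $\mathcal G$. For any $\delta>0$, partition $S$ into finitely many measurable sets on which each member of $\mathcal G$ varies by at most $\delta$. Replace each observation by a fixed point of its cell. This does not increase mixing coefficients. At the end let $\delta\to0$.

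**Part (i).** Take brackets of width $\epsilon$ for $(\mathcal G,P)$, and write $R=R(\epsilon)$ and $U_f=\langle u_f,\phi\rangle$. By (3.1),
$$\mathbb E1_EF(X)\le\mathbb E\langle1_Eu_F,\phi(X)\rangle\le\mathbb E1_EPU_F+8tR\le\mathbb E1_EPF+\epsilon\,\mathbb PE+8tR.$$
The lower brackets give the opposite inequality.

**Part (ii).** By (3.1),
$$\mathbb E(U_F-F)(X)\le\mathbb E(U_F-L_F)(X)\le\epsilon+16tR,$$
and the same holds for $H$. Approximate $|\cdot|$ within $\epsilon$ on $[-2R,2R]$ by a polynomial. Each power of $\langle u_F-u_H,\phi(X)\rangle$ is an inner product of tensor powers, so (3.1) gives
$$\mathbb E|U_F-U_H|(X)\le\mathbb EP|U_F-U_H|+2\epsilon+C_\epsilon t.$$
Also $P|U_F-U_H|\le P|F-H|+2\epsilon$. After enlarging $C_\epsilon$, we may take $\omega(t)=\min\big(2,\inf_\epsilon(6\epsilon+C_\epsilon t)\big)$.

**Part (iii).** Fix a finite $\mathcal G$ and a finitely supported $P$. Let $M$ be the matrix $(f(x))$. Let $v$ be the minimum of $\epsilon+t\|U\|_{\rm H}$ subject to
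$$U\ge M,\qquad P(U_f-f)\le\epsilon\quad\text{for all }f\in\mathcal G.$$
We construct a pair with maximal correlation at most $t$ and bias at least $(v-5t)/12$.

The program is convex and strictly feasible. It therefore has nonnegative multipliers $\pi(f,x)$ and $\mu(f)$ such that, with $\Delta=\pi-\mu\otimes P$,
$$v=\inf_{\epsilon,U}\Big(\epsilon\big(1-\textstyle\sum_f\mu(f)\big)+t\|U\|_{\rm H}-\langle\Delta,U\rangle+\langle\Delta,M\rangle\Big).$$
This infimum is unconstrained and finite. Hence $\mu$ is a probability, $\langle\Delta,M\rangle=v$, and
$$\|\Delta\|_*:=\max_{|a_f|,|b_x|\le1}\sum_{f,x}\Delta(f,x)\langle a_f,b_x\rangle\le t.$$

*Normalization.* The norm $\|\cdot\|_*$ is at most the entrywise $\ell^1$ norm. It is at least the $\ell^1$ norm of the row sums, and of the column sums. The marginals of $\pi$ are thus within $t$ of $\mu$ and $P$ in $\ell^1$, and its total mass is within $t<1$ of one.

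Normalize $\pi$ to a probability $\pi_0$, with marginals $\mu_0$ and $P_0$. Then $\|\pi_0-\pi\|_1\le t$ and $\|\mu_0\otimes P_0-\mu\otimes P\|_1\le4t$. So $\Delta_0=\pi_0-\mu_0\otimes P_0$ satisfies
$$\|\Delta_0\|_*\le6t,\qquad\langle\Delta_0,M\rangle\ge v-5t.$$

*Change of marginals.* For probabilities $\mu_1,P_1$ and vectors $a_f,b_x$, consider
$$3t\big(\mu_1|a|^2+P_1|b|^2\big)-\sum_{f,x}\Delta_0(f,x)\langle a_f,b_x\rangle.$$
For each choice of vectors, its maximum over $(\mu_1,P_1)$ is nonnegative. The expression is affine in $(\mu_1,P_1)$ and linear in the Gram matrix of the vectors. Apply the minimax theorem over Gram matrices of trace one. It gives one pair $(\mu_1,P_1)$ for which the expression is always nonnegative.

Put $\bar\mu=(\mu_0+\mu_1)/2$ and $\bar P=(P_0+P_1)/2$. Specializing to scalars and rescaling, we get
$$\Big|\sum_{f,x}\Delta_0(f,x)a_fb_x\Big|\le6t\|a\|_{L^2(\mu_1)}\|b\|_{L^2(P_1)}\le12t\|a\|_{L^2(\bar\mu)}\|b\|_{L^2(\bar P)}.$$
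The matrix $\bar\mu\otimes\bar P+\Delta_0/12$ is nonnegative, because $\bar\mu\otimes\bar P\ge\frac14\mu_0\otimes P_0$. It is a joint law with marginals $\bar\mu$ and $\bar P$, maximal correlation at most $t$, and bias at least $(v-5t)/12$.

*Conclusion.* We have shown that $v\le w:=12D(t)+5t$. Thus there is $U\ge M$ with $P(U_f-f)\le w$ for all $f$ and $\|U\|_{\rm H}\le w/t$. The same argument for $-\mathcal F$ supplies lower brackets. Since $\mathcal G$ and $P$ were arbitrary, $R(2w)\le w/t$, and so
$$\Lambda(t)\le3w=36D(t)+15t.$$

Finally, choose $f_1,f_2\in\mathcal F$ and $x_1,x_2\in S$ with $(f_1-f_2)(x_1)\ne(f_1-f_2)(x_2)$. Give $(f_i,x_j)$ probability $(1+t)/4$ if $i=j$, and $(1-t)/4$ otherwise. This pair has maximal correlation $t$, and its bias is a fixed nonzero multiple of $t$. Hence $t\le C_{\mathcal F}D(t)$, which absorbs the last term. $\square$
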